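# Inverse Reinforcement Learning under Arbitrary Dynamics Mismatch: The State Occupancies of One Expert Determine the Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a reward can be recovered from a single expert whose actions are hidden and whose transition dynamics are unknown and unrelated to the learner's. Existing guarantees for this problem contain an error that grows with the dynamics mismatch and does not shrink with more data. We show that this error can be removed when the expert is a Maximum Causal Entropy (MCE) agent with a finite horizon. For almost every environment and reward, the expert's state distributions at polynomially many time steps determine its reward, its discount factor and the transition law of each of its actions. No transition has to be observed. If state trajectories are available, a horizon independent of the number of states suffices. The resulting learner has loss $O(N^{-1/2})$ from $N$ demonstrations, simultaneously in all target environments. For a stationary expert, in contrast, every reward is consistent with the same data. The proofs rest on the Ax–Schanuel theorem.

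## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from demonstrations [1]. A main reason to learn a reward, rather than copy a policy, is that the reward stays meaningful when the dynamics change. An agent with a different body or vehicle can then plan for itself.

Viano et al. [2] formalized the demanding version of this task. There is one expert, acting under dynamics $T^E$ that the learner neither knows nor can sample from. The learner receives only the expert's state occupancy and must act under its own dynamics $T^L$. They bound the loss of MCE IRL [3], and of a robust variant, in terms of the distance between $T^E$ and $T^L$. These bounds do not vanish with infinite data, and they say nothing when the two environments are far apart. Results on exact reward recovery [4–7] do not help, because they need the expert's actions and dynamics.

Exact recovery may seem impossible here. If many demonstrations reach a state, the expert may like that state, or the environment may push the expert there. We show that a deadline separates these explanations. The policy of a finite-horizon expert changes with the time remaining, while its environment does not. The soft Bellman equations constrain this change so strongly that, generically, no second model produces the same state distributions.

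Our contributions are as follows, for $S$ states, $A$ actions and horizon $H$.

1. If $H\ge 15S^6A^3$, the time-indexed state occupancies of one expert, started from one initial distribution, generically determine its reward, discount factor and dynamics (Section 3.1).
2. With state trajectories, $H\ge 2A^2$ suffices. If $H\ge 2SA^2$, identification holds in every environment that passes an explicit test, including noisy toroidal gridworlds (Section 3.2).
3. Identification fails for stationary experts and for short horizons (Section 3.3).
4. We give a learner whose loss is $O(N^{-1/2})$ and does not depend on the mismatch (Section 4).

To our knowledge, these are the first reward identification results in which the actions, the dynamics and the individual transitions are all unobserved. Our setting differs from that of [2] in that the expert has a finite horizon and the occupancy is recorded at each time. We also require a soft-optimal expert, whereas [2] treats optimal experts as well. The results are statistical: we do not give a polynomial-time algorithm, and the constant in the rate depends on the expert's instance.

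## 2 Problem Setup

### 2.1 Environment and Reward

The states are $\{1,\dots,S\}$ and the actions are $\{1,\dots,A\}$, where $2\le A\le S$. Distributions are row vectors, and $\mathbb R^S_0$ is the space of vectors with zero sum. A *model* is a triple $m=(T,r,\gamma)$. Here $T_{sa}$ is the next-state distribution after action $a$ in state $s$, the vector $r\in\mathbb R^S_0$ is a state-only reward, and $\gamma\in[0,1]$. Centering $r$ does not affect behavior, and the expert's unknown temperature is absorbed into the scale of $r$. We write $\Delta_{sa}=T_{sa}-T_{s1}$.

To allow sparse dynamics, fix a strongly connected directed graph $\mathcal G$ on the states. Its out-neighborhoods must satisfy $s\in\mathcal N(s)$ and $|\mathcal N(s)|\ge A$. Let $\mathcal T_{\mathcal G}$ be the set of dynamics in which each $T_{sa}$ has support $\mathcal N(s)$. The complete graph is one choice. "Almost every" refers to Lebesgue measure.

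### 2.2 Policy and Occupancy

An episode has $H$ transitions. We index time by the number $k$ of transitions remaining. The soft-optimal policy is given by $V_0=r$ and, for $k\ge1$,

$$
V_k(s)=r(s)+\log\sum_a e^{\gamma T_{sa}V_{k-1}},\qquad \pi_k(a|s)\propto e^{\gamma T_{sa}V_{k-1}}. \tag{1}
$$

Fix an initial distribution $P_0$ with full support. The state kernels and state occupancies are

$$
K_k(s,\cdot)=\sum_a\pi_k(a|s)T_{sa},\qquad \rho_H=P_0,\qquad \rho_{k-1}=\rho_kK_k. \tag{2}
$$

### 2.3 Learner and Expert

The expert follows (1) in a model $m$ with $T=T^E$ and $\gamma>0$. The learner knows $S$, $A$ and $H$, but not $m$. We consider two kinds of data:

- the *occupancies* $(\rho_0,\dots,\rho_H)$, which can be estimated from unlinked snapshots;
- the law of the *state trajectories*, which amounts to $(K_1,\dots,K_H)$ when all $\rho_k$ are positive. In general, we take trajectory data to mean these kernels.

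Two models are *equivalent* if they have the same reward and discount factor, and their dynamics agree after renaming the actions at each state. The data *identify* $m$ if every model that produces the same data is equivalent to $m$. The competing model is unrestricted: it need not be close to $m$, be generic, or respect $\mathcal G$.

## 3 Identification under Transition Dynamics Mismatch

The proofs for this section are in Appendix C.

### 3.1 Identification from State Occupancies

**Theorem 1.** *Fix $\mathcal G$, $P_0$ and $\gamma\in(0,1]$, and let $H\ge15S^6A^3$. For almost every $(T,r)\in\mathcal T_{\mathcal G}\times\mathbb R^S_0$, the occupancies identify $(T,r,\gamma)$.*

Each time step gives $S-1$ numbers but involves $S(A-1)$ new hidden action probabilities. Identification must therefore come from the recursion (1). Counting equations is not enough, since it does not exclude a second, distant solution.

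The proof scales the reward by a variable $\beta$. If identification failed for infinitely many $\beta$, a competing model could be chosen as an analytic function of $\beta$. By the Ax–Schanuel theorem, each parameter of this competitor can account for unexpected algebraic relations at only one step of the two recursions. Equality of occupancies imposes a relation at every step. We deduce that the two recursions generate almost the same exponentials and logarithms, and then use unique factorization to match their policies.

### 3.2 Identification from State Trajectories

Call $T$ *regular* if:

- **(R1)** at each state $s$, the vectors $T_{s1},\dots,T_{sA}$ are linearly independent;
- **(R2)** for $s\neq t$, the set $\{T_{sa}\}_a$ is not a translate of $\{T_{ta}\}_a$;
- **(R3)** the vectors $\Delta_{sa}$ span $\mathbb R^S_0$.

For example, take a toroidal grid of side at least 3 with four moves and a stay action, and mix it with uniform noise of any weight below 1. This environment is regular.

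**Theorem 2.**

*(a) Let $T$ be regular and $H\ge2SA^2$. For all but countably many $\gamma\in(0,1]$ and almost every $r$, the state trajectories identify $(T,r,\gamma)$.*

*(b) Fix $\mathcal G$ and $\gamma\in(0,1]$, and let $H\ge2A^2$. For almost every $(T,r)\in\mathcal T_{\mathcal G}\times\mathbb R^S_0$, the state trajectories identify $(T,r,\gamma)$.*

Only the last $2SA^2$ or $2A^2$ transitions of an episode are needed.

### 3.3 Limits of Identification

**Proposition 3.**

*(a) Let $K$ be a stochastic matrix with positive entries, and let $\gamma<1$. For every reward $r'$ there are regular dynamics $T'$ whose infinite-horizon soft-optimal policy for $r'$ has state kernel $K$.*

*(b) Let $\mathcal G$ be complete and fix $\gamma$. Almost no $(T,r)$ is identified by occupancies if $H\le SA$, or by trajectories if $H\le A$.*

Part (a) explains why the stationary setting of [2] needs an assumption that relates $T^E$ to $T^L$. Part (b) shows that, on the complete graph, the required horizon must grow with $S$ and $A$ in Theorem 1, and with $A$ in Theorem 2. We do not claim that our exponents are optimal.

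## 4 Reward Transfer without a Mismatch Penalty

Let $\Theta$ be the compact set of models with $\|r\|_\infty\le R$ and each $T_{sa}$ supported in $\mathcal N(s)$. For occupancy data, let $\Psi(m)=(\rho_k(s))_{k<H,\,s}$. For trajectory data, let $\Psi(m)=(\rho_k(s)K_k(s,t))_{k\ge 1,\,s,t}$. Let $\widehat\Psi$ be the corresponding empirical frequencies from $N$ independent demonstrations. In the first case, $N$ independent states at each time are enough.

**Algorithm 1.**

1. Choose $(\widehat T,\widehat r,\widehat\gamma)\in\arg\min_{m'\in\Theta}\|\Psi(m')-\widehat\Psi\|_\infty$.
2. Return a policy $\widehat\pi$ that is optimal for $\widehat r$ in the learner's environment.

A learner environment $M^L$ has the same states, any finite action set, any dynamics, and any discount factor $\gamma_L<1$. Let $V^\pi_{M^L}$ be the infinite-horizon return of $\pi$ in $M^L$ under the true reward $r$.

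**Theorem 4.** *Let $H$ be as in Theorem 1 for occupancy data, or as in Theorem 2(b) for trajectory data. For almost every $m\in\Theta$ there is a finite constant $\kappa$, depending on $m,P_0,H,R$, with the following property. For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for every $M^L$,*

$$
\max_\pi V^\pi_{M^L}-V^{\widehat\pi}_{M^L}\le\frac{\kappa}{1-\gamma_L}\sqrt{\frac{\log(2HS^2/\delta)}{N}}.
$$

The distance between $T^E$ and $T^L$ does not appear. The comparison is with the learner's own optimum, which may far exceed the expert's return. The learner also need not be able to reproduce the expert's occupancy. The proof is in Appendix D.

## 5 Related Work

**Dynamics mismatch.** The problem and the use of state-only information come from Viano et al. [2]. Herman et al. [8] estimate rewards and dynamics jointly, and Reddy et al. [9] estimate an expert's internal dynamics. Both observe actions.

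**Reward identification.** Fu et al. [4] connect state-only rewards with transfer. Kim et al. [5] and Cao et al. [6] identify time-homogeneous rewards from finite-horizon policies, and Bajari et al. [10] use a finite horizon to identify the discount factor. The idea that a deadline is informative is thus not new, but these works observe the actions. The same holds for the transfer guarantees in [7, 11, 12], which use demonstrations from several environments.

**Hidden actions.** Hu and Xin [13] identify dynamic choice models with unobserved choices from state transitions, using structural restrictions on the transition law. Schur [14] identifies latent actions from the state transitions of several demonstrators whose policies are sufficiently scattered. The linear algebra that opens our proof of Theorem 2 is the factorization ambiguity described there. We use one demonstrator and no scattering condition. In Theorem 1 there is no observed transition matrix to factor. Estimation from aggregate counts has been studied for uncontrolled, time-homogeneous chains [15].

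**Technique.** We use Ax's theorem [16] and the o-minimality of the real exponential field [17–19]. The quantity we call the defect is the Hrushovski-style predimension used by Zilber [20] and Kirby [21]. Sontag [22] bounds the number of generic experiments needed to identify an analytic model. That result does not apply here, since the time steps cannot be chosen independently.

## 6 Conclusions

For a finite-horizon MCE expert, dynamics mismatch is generically not a barrier to reward recovery. State occupancies alone determine the reward, which can then be optimized in any environment. Three questions remain open: the smallest sufficient horizon, the size of $\kappa$, and efficient computation. The constant $\kappa$ may be very large, because the policy typically changes little far from the deadline.

## A Appendix Structure

Appendix B reduces identification to a question about functions of one variable and develops the tools. Appendix C proves Theorems 1 and 2 and Proposition 3. Appendix D proves Theorem 4.

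## B Algebraic Tools

### B.1 Cited Results

A set is *definable* if it is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$.

**Fact 1** ([17–19]). Definable sets are measurable, and an infinite definable subset of $\mathbb R$ contains an interval. If the projection of a definable set $X\subset\mathbb R\times\mathbb R^d$ to the first coordinate contains an interval, then $X$ contains the graph of a real-analytic function on some open interval.

**Fact 2** (Ax–Schanuel [16]). Let $z_1,\dots,z_d$, with $d\ge1$, be real-analytic on an open interval and $\mathbb Q$-linearly independent modulo constants. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_d,e^{z_1},\dots,e^{z_d})\ge d+1.$$

### B.2 Reduction to One Variable

Let $\Gamma$ be the $\mathbb Q$-span of the vectors $\Delta_{sa}$. Call $(T,r^\circ,\gamma)$ *admissible* if $T$ is regular, $\gamma>0$,

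$$\gamma\Gamma\cap\mathbb Q^S=\{0\},\qquad\text{and}\qquad vr^\circ\neq0\ \text{ for all }v\in\Gamma\setminus\{0\}.$$

Since $\Gamma$ is countable, for regular $T$ this excludes countably many $\gamma$ and a null set of $r^\circ\in\mathbb R^S_0$.

Given $\gamma>0$, call $T\in\mathcal T_{\mathcal G}$ *generic* if the entries $T_{sa}(t)$, for $t\in\mathcal N(s)\setminus\{s\}$, are algebraically independent over $\mathbb Q(\gamma)$. Almost every $T$ is generic. A generic $T$ has three properties.

- **(G1)** Let $\varphi\in\mathbb Q^S$ be nonconstant on $\mathcal N(s)$ for each $s$ in a set $U$. Then $1$ and the numbers $\gamma\Delta_{sa}\varphi$, for $s\in U$ and $a\ge2$, are $\mathbb Q$-linearly independent.
- **(G2)** For each $s_0$, the vectors $\Delta_{s2}$ with $s\ne s_0$ form a basis of $\mathbb R^S_0$.
- **(G3)** Condition (R1) holds, and the matrix with rows $T_{s1}$ is invertible.

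For (G1), expand $\Delta_{sa}\varphi=\sum_{t\ne s}(T_{sa}(t)-T_{s1}(t))(\varphi(t)-\varphi(s))$. The other claims say that certain determinants are nonzero polynomials in the entries, so one example suffices. Let action 1 stay in place, and let the other actions move to distinct neighbors. For $s\ne s_0$, let action 2 follow a spanning tree directed toward $s_0$.

Taking $\varphi$ injective in (G1) shows that the $\Delta_{sa}$, $a\ge 2$, are $\mathbb Q$-linearly independent and that $\gamma\Gamma\cap\mathbb Q^S=\{0\}$. The independence gives (R2), and (G2) gives (R3). Thus, for generic $T$, the triple $(T,r^\circ,\gamma)$ is admissible for almost every $r^\circ$.

The set of unidentified models is definable. By Fubini's theorem and polar coordinates, Theorems 1 and 2 follow from this statement:

> For an admissible triple, with $T$ generic in Theorems 1 and 2(b), the model $m(\beta)=(T,\beta r^\circ,\gamma)$ is identified for all but finitely many $\beta\in\mathbb R$.

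**Standing assumption.** Suppose the statement fails. By Fact 1, on some open interval $I$ there is an analytic family $m'(\beta)=(T',r',\gamma')$ that has the same data as $m(\beta)$ and is never equivalent to it. We will derive a contradiction.

From now on, all quantities are functions of $\beta$, regarded as elements of the fraction field $\mathfrak M$ of the real-analytic functions on $I$. Primes refer to $m'$. Note that $T$ and $\gamma$ are constant, while $T'$ and $\gamma'$ need not be. "Independent modulo $\Lambda$" always means $\mathbb Q$-linearly independent.

### B.3 Stages and Tight Steps

Define

$$x_k(s,a)=\gamma\Delta_{sa}V_{k-1},\quad u_k(s,a)=e^{x_k(s,a)},\quad Z_k(s)=\sum_au_k(s,a),\quad \mu_k(s)=\log\frac{Z_k(s)}{Z_k(1)}.$$

Then $u_k(s,1)=1$ and $\pi_k(a|s)=u_k(s,a)/Z_k(s)$, and (1) gives

$$
V_k(s)-V_k(1)=r(s)-r(1)+\gamma(T_{s1}-T_{11})V_{k-1}+\mu_k(s). \tag{3}
$$

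As lists, $x_k$ and $u_k$ omit $a=1$, and $\mu_k$ omits $s=1$. Together $x_k$ and $\mu_k$ have

$$n=SA-1$$

entries. Let $\Lambda_k$ be the $\mathbb Q$-span of the real constants and of $x_j,\mu_j$ for $j\le k$. Define $\Lambda'_k$ in the same way. Dimensions of such spaces are taken modulo the constants.

A *stage* is a pair $(F,\Lambda)$ such that:

- $F\supset\mathbb R(\beta)$ is a subfield of $\mathfrak M$ of finite transcendence degree, algebraically closed in $\mathfrak M$;
- $\Lambda\supset\mathbb R$ is a $\mathbb Q$-space of analytic functions, of finite dimension in the above sense, with $\Lambda\cup e^\Lambda\subset F$.

When building stages, we always pass to the algebraic closure in $\mathfrak M$. The *defect* of a stage is $\operatorname{trdeg}_{\mathbb R}F-\dim\Lambda$. It is at least 1, by Fact 2 and because $\beta\in F$.

There are two ways to extend a stage.

- An *exponential move* adds finitely many analytic $z\in F$ to $\Lambda$, and their exponentials to $F$.
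- A *logarithmic move* adds finitely many analytic $z$ with $e^z\in F$ to both $\Lambda$ and $F$.

In either case, choose a basis of the new space modulo the old one. The new field is algebraic over the old field extended by one element per basis vector. Hence **the defect never increases**.

Call a move *tight* if it preserves the defect. Suppose a move is tight, and take elements of the new space that are independent modulo the old one. For an exponential move, their exponentials are then algebraically independent over the old field. For a logarithmic move, the elements themselves are.

*Step $k$* of $m$ consists of the exponential move that adds $x_k$, followed by the logarithmic move that adds $\mu_k$. Steps of $m'$ are defined likewise. A *joint step* adds $x_k,x'_k$ and then $\mu_k,\mu'_k$. By (3), steps $1,2,\dots$ can be performed in order once the field contains the model's parameters.

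A step is tight if both of its moves are. Starting from defect at most $D$, at most $D-1$ moves are not tight. When discussing one step, we write $(F,\Lambda)$ for the stage before it, $(F^+,\Lambda^+)$ for the stage after its exponential move, and $\Lambda^{++}$ for the final space.

### B.4 Independence in the Expert's Recursion

**Lemma 1.** *For all $k$ and $s$, the entries of $u_k(s,\cdot)$ are algebraically independent over $\mathbb R(u_j:j<k)$. If $T$ is generic, all entries of $u_1,u_2,\dots$ are algebraically independent over $\mathbb R$, and $\dim\Lambda_k=kn$.*

*Proof.* Perform the steps of $m$ starting from $(\mathbb R(\beta),\mathbb R)$. The initial defect is 1, so every step is tight. It is therefore enough to prove, for every $k$:

1. If $v\in\Gamma$ and $\gamma vV_{k-1}\in\Lambda_{k-1}$, then $v=0$.
2. The entries of $\mu_k$ are independent modulo $\Lambda^+=\Lambda_{k-1}+\operatorname{span}_{\mathbb Q}x_k$.

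Claim 1 holds for $k=1$, since $\gamma\beta vr^\circ$ is nonconstant for $v\ne0$.

*Claim 1 implies Claim 2.* Let $L$ be the free abelian group generated by the $\Delta_{sa}$. By tightness, $X^v\mapsto e^{\gamma vV_{k-1}}$ embeds the Laurent polynomial ring $F[L]$ in $\mathfrak M$. Under this embedding, $Z_k(s)=\sum_aX^{\Delta_{sa}}$. If Claim 2 failed, some product $\prod_sZ_k(s)^{q_s}$, with integers $q_s$ not all zero, would be a unit. We rule this out by factoring over an algebraic closure of $F$.

Suppose $A\ge3$. After enlarging $L$ by finite index and choosing a suitable basis, $Z_k(s)$ becomes $1+Y_2^\ell+\dots+Y_A^\ell$. This Fermat polynomial is irreducible, so $Z_k(s)$ is irreducible in the original ring. By (R2), no two of the $Z_k(s)$ are associates. Hence all $q_s$ vanish.

Suppose $A=2$. Write $\Delta_{s2}=d_sw_s$ with $w_s$ primitive in $L$ and $d_s\ge1$. Among the states with $q_s\ne0$, choose $s$ with $d_s$ largest. Let $\zeta$ be a primitive $2d_s$-th root of unity. The prime $X^{w_s}-\zeta$ divides $Z_k(s)$. If it divides $Z_k(t)$, then $w_t=\pm w_s$ and $d_s\mid d_t$. If also $q_t\ne0$, then $\Delta_{t2}=\pm\Delta_{s2}$, so $t=s$ by (R2). This prime cannot cancel, a contradiction.

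*Claim 2 implies Claim 1 for $k+1$.* By tightness, the entries of $\mu_k$ are algebraically independent over $F^+$. By (3),

$$\gamma vV_k\in F+\sum_{s\ge2}\gamma v(s)\mu_k(s),\qquad\text{while}\qquad\Lambda_k\subset F^++\sum_{s\ge2}\mathbb Q\,\mu_k(s).$$

Since $v$ has zero sum, $\gamma vV_k\in\Lambda_k$ forces $\gamma v\in\mathbb Q^S$. Admissibility gives $v=0$. ∎

**Lemma 2.** *If $T'=T$ and $\pi'_j=\pi_j$ for $j=k,k+1,k+2$, then $\gamma'=\gamma$ and $r'=r$.*

*Proof.* Write $\equiv$ for equality up to a multiple of the all-ones vector. For each of the three indices, (R3) gives $\gamma'V'_{j-1}\equiv\gamma V_{j-1}$. Equation (3) then gives $V'_j\equiv V_j+r'-r$. Hence

$$(\gamma-\gamma')V_j\equiv\gamma'(r'-r)\qquad\text{for }j=k,k+1.$$

By Lemma 1, $\pi_{k+1}\ne\pi_{k+2}$, so $V_k\not\equiv V_{k+1}$. Thus $\gamma'=\gamma$ and $r'\equiv r$. Both rewards have zero sum, so they are equal. ∎

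### B.5 Runs of Tight Steps

In this subsection $T$ is generic. Consider a tight step $k$, either of $m$ or joint, from any stage. Choose a basis $z_i$ of $\Lambda^+$ modulo $\Lambda$ in which the added functions have integer coordinates. The $X_i=e^{z_i}$ are algebraically independent over $F$. Each $u_k(s,a)$ is a monomial in the $X_i^{\pm1}$ whose coefficient is a positive function in $F$. In particular, no cancellation occurs in $Z_k(s)$.

We use the following observation twice.

> **(∗)** If $Z_k(s)$ and $Z_k(t)$ are associates in $F[X^{\pm1}]$ and are not monomials, then $\pi_k(B|s)=\pi_k(\tilde B|t)$ for some nonempty proper sets of actions $B,\tilde B$.

To see this, divide the lexicographically leading term of each polynomial by the polynomial. The two quotients are equal. In a joint step, (∗) also holds for $m'$.

Call a state $s$ *active* at step $k$ if some $x_k(s,a)\notin\Lambda$. Call the step

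- *dormant* if no state is active and $\mu_k\subset\Lambda^+$;
- *fresh* if the entries of $x_k$ are independent modulo $\Lambda$.

**Lemma 3.** *A run of consecutive tight steps consists of dormant steps, then at most $S+1$ further steps, and then only fresh steps. Any of the three parts may be empty.*

*Proof.* Let step $k$ be tight. We first show that if $s$ is active and $t\ne s$, then

$$\mu_k(s)-\mu_k(t)\notin\Lambda^+. \tag{4}$$

Otherwise a power of $Z_k(s)/Z_k(t)$ is a unit, so these polynomials are associates. They are not monomials, since $s$ is active. Now (∗) contradicts Lemma 1.

Choose a $\mathbb Q$-linear map $\psi:\Lambda^{++}\to\mathbb Q$ that vanishes on $\Lambda^+$ and is nonzero on every difference $\mu_k(s)-\mu_k(t)$ outside $\Lambda^+$. Put $\varphi(s)=\psi(\mu_k(s))$. By tightness, a basis of $\Lambda^{++}$ modulo $\Lambda^+$ is algebraically independent over $F^+$. So $\psi$ extends to a real-valued $\mathbb R$-linear map on $F^++\operatorname{span}_{\mathbb R}\Lambda^{++}$ that vanishes on $F^+$. By (3),

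$$\psi(x_{k+1}(t,a))=\gamma\Delta_{ta}\varphi.$$

Let $U$ be the set of states $t$ for which $\varphi$ is nonconstant on $\mathcal N(t)$. Since $\psi(\Lambda^{++})\subset\mathbb Q$, property (G1) shows that the $x_{k+1}(t,a)$, for $t\in U$ and $a\ge2$, are independent modulo $\Lambda^{++}$.

If step $k$ is not dormant, then $\varphi$ is nonconstant. By strong connectivity, $U\ne\emptyset$, so some state is active at step $k+1$.

By (4), $U$ contains every $t$ for which $\mathcal N(t)$ contains an active state. Because $\mathcal G$ has loops and is strongly connected, a nonempty active set grows at each tight step until it contains all states. After that, every step of the run is fresh. If $k$ is the first nondormant step, all states are active at step $k+S$, and all later steps of the run are fresh. ∎

## C Further Details of Section 3

### C.1 Proof of Theorem 1

Here $T$ is generic, and

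$$\rho_kK_k=\rho_{k-1}=\rho_kK'_k\qquad(1\le k\le H). \tag{5}$$

All $\rho_k(s)$ are positive, because $P_0$ is positive and $\mathcal G$ has loops. By (G3), $\det K_k$ is a nonzero polynomial in $\pi_k$. So by Lemma 1, $K_k$ is invertible over $\mathfrak M$.

Put

$$D=S^2A,\qquad C=D(S+2)n\le2S^4A^2.$$

For each $j$, the stage generated by $(\mathbb R(\beta,m',\rho_j),\mathbb R)$ has defect at most

$$1+SA(S-1)+(S-1)+1+(S-1)\le D.$$

The first lemma shows that the two recursions span almost the same space.

**Lemma 4.** *Let $d_j=\dim(\Lambda_j+\Lambda'_j)$. For every $j\le H$,*

$$jn\le d_j\le\dim\Lambda'_j+C\le jn+C.$$

*Proof.* The first inequality is Lemma 1, and the last is immediate. For the middle one, start from $(\mathbb R(\beta,m',\rho_j),\mathbb R)$ and perform steps $1,\dots,j$ of $m'$. By (5), the field now contains $\rho_0,\dots,\rho_j$. Then perform steps $1,\dots,j$ of $m$.

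None of these last steps is both tight and fresh. Otherwise $u_k$ would be algebraically independent over $F$, while $\rho_kK_k=\rho_{k-1}$ is a nontrivial relation on $u_k$ over $F$.

Fewer than $D$ steps are not tight, so the tight steps form at most $D$ runs. By Lemma 3, each run has at most $S+1$ nondormant steps. Dormant steps of $m$ do not enlarge the space. So at most $D(S+2)$ steps enlarge it, each by at most $n$. ∎

From now on, perform joint steps starting from $(\mathbb R(\beta,m',\rho_0),\mathbb R)$. Before step $k$, the field contains $\rho_{k-1}=\rho_0K_1^{-1}\cdots K_{k-1}^{-1}$. Call $k$ *good* if:

- **(i)** joint step $k$ is tight and fresh, and $d_k-d_{k-1}=n$;
- **(ii)** the entries of $u'_k$ are algebraically independent over $\mathbb R(T')$;
- **(iii)** $\rho_{k-1}$ has transcendence degree $S-1$ over $\mathbb R(T')$.

**Lemma 5.** *Fewer than $5S^6A^3$ indices $k\le H$ are not good.*

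*Proof.* We count the failures of each condition.

*Condition (i).* At a fresh tight step, $u_k$ is algebraically independent over $F$. The $Z_k(s)$ are then distinct irreducible polynomials in $u_k$, none of them a variable. So the $n$ entries of $x_k,\mu_k$ are independent modulo $\Lambda$, and $d_k-d_{k-1}\ge n$.

At a dormant tight step, only $x'_k,\mu'_k$ enlarge the space. Moreover $K_k$, and hence $\rho_k=\rho_{k-1}K_k^{-1}$, has entries in $F$. Suppose $x'_k$ were independent modulo $\Lambda$. Then $T'_{s2}\ne T'_{s1}$, and $u'_k$ would be algebraically independent over $F$. This contradicts $\rho_kK'_k=\rho_{k-1}$. Hence $d_k-d_{k-1}\le n-1$.

By Lemma 4, the sum of $d_k-d_{k-1}-n$ over any interval of indices lies in $[-C,C]$. By Lemma 3, a run of tight steps therefore has at most $C$ dormant steps, and its final fresh part has at most $C$ steps with $d_k-d_{k-1}>n$. There are at most $D$ runs and fewer than $D$ nontight steps. So (i) fails at most $D(2C+S+2)$ times.

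*Condition (ii).* Lemma 4 gives $\dim\Lambda'_H\ge Hn-C$. So $x'_k$ is independent modulo $\Lambda'_{k-1}$ for all but $C$ indices. Perform the steps of $m'$ alone, starting from $(\mathbb R(\beta,m'),\mathbb R)$. All but at most $D$ of them are tight. So (ii) fails at most $C+D$ times.

*Condition (iii).* The vector $\rho_k$ has entries in $\mathbb R(u_j:j>k)$. By (R3), the affine map from $\pi_k$ to $\rho_kK_k$ has rank $S-1$. By Lemma 1, $\rho_{k-1}$ thus has transcendence degree $S-1$ over that field. Hence $(\rho_0,\dots,\rho_{H-1})$ has transcendence degree $H(S-1)$ over $\mathbb R$, and at least $H(S-1)-D$ over $\mathbb R(T')$. So (iii) fails at most $D$ times.

Since $S,A\ge2$, the total is at most

$$4S^6A^3+2S^3A+2S^4A^2+2S^2A<5S^6A^3.\qquad∎$$

**Lemma 6.** *If $k$ is good, then $T'=T$ and $\pi'_k=\pi_k$ after renaming the actions of $m'$.*

*Proof.* Drop the index $k$ from $x,u,Z,\mu$, and put $p=\rho_{k-1}\in F^S$. By (ii), the rows of $T'$ at any one state are distinct.

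**Step 1: factoring the partition functions.** By (i), the entries of $x',\mu'$ lie in $\Lambda+\operatorname{span}_{\mathbb Q}(x,\mu)$. In particular, $u'$ is algebraic over $F(u)$. Tightness of the exponential move then forces $x'\subset\Lambda+\operatorname{span}_{\mathbb Q}x$. So, for some integer $\ell\geq 1$, each $u'(s,a)$ is a monomial with positive coefficient in the Laurent polynomial ring $F[u^{\pm1/\ell}]$.

In this ring, $Z(j)=1+\sum_{a\ge2}u(j,a)$ involves only the variables of state $j$. These polynomials are pairwise coprime nonunits. They are also squarefree, since their partial derivatives with respect to the $u(j,a)^{1/\ell}$ are units. Exponentiate the expression for $\mu'(s)-\mu'(t)$ and use unique factorization. This gives

$$
\frac{Z'(s)}{Z'(t)}=\text{unit}\cdot\prod_jZ(j)^{q_j},\qquad q_j\in\mathbb Z,\quad\sum_jq_j=0. \tag{6}
$$

There are two cases.

*Case A: all the $Z'(s)$ are associates.* By (∗) and (ii), they must be monomials. Since there is no cancellation and $u'(s,1)=1$, we get $u'\subset F$. So $K'_k$ has entries in $F$.

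*Case B: they are not all associates.* Fix $s$, and choose $t$ such that (6) is not a unit. Then $q_j>0>q_i$ for some states $j\ne i$. Thus $Z(j)$ divides $Z'(s)$, and $Z(i)$ divides $Z'(t)$.

The Newton polytope of a product is the Minkowski sum of those of its factors. The polytope of $Z'(s)$ has dimension at most $A-1$, as $Z'(s)$ has at most $A$ terms. It contains a translate of the polytope of $Z(j)$, which has dimension $A-1$. So, up to a unit, $Z'(s)$ involves only the variables of state $j$. Likewise, $Z'(t)$ involves only those of state $i$.

Now (6) gives $Z'(s)=\text{unit}\cdot Z(j)^{q_j}$. A power $q_j\ge2$ would have more than $A$ terms, so $q_j=1$. The $A$ summands of $Z'(s)$ therefore match those of $Z(j)$, up to the common unit. After renaming actions, there is a map $\sigma$ on states with

$$\pi'_k(a|s)=\pi_k(a|\sigma(s))\qquad\text{for all }s,a.$$

**Step 2: an identity.** Let $\Pi$ be the affine space of arrays $\pi$ with $\sum_a\pi(a|s)=1$ for all $s$, over an algebraic closure of $\mathfrak M$. Write $K(\pi)$ for the kernel in (2). In both cases, $K'_k=K'(\pi_k)$ for an affine map $K'$ defined over $F$.

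The point $\pi_k$ is generic in $\Pi$ over $F$, by (i). So (5) implies $pK(\pi)^{-1}K'(\pi)=p$ whenever $\det K(\pi)\ne0$. Consider

$$Y=\Big\{(\rho,\pi):\ \sum_s\rho(s)=1,\ \ \rho(s)\ne0\text{ for all }s,\ \ \pi\in\Pi,\ \ \rho K(\pi)=p\Big\}.$$

By (R3), for each such $\rho$ the map $\pi\mapsto\rho K(\pi)$ is onto the vectors with sum 1. So $Y$ is an affine bundle over the set of such $\rho$, and is irreducible. The open subset where $\det K(\pi)\ne0$ contains $(\rho_k,\pi_k)$ and is therefore dense. Hence

$$\rho K'(\pi)=p\qquad\text{on all of }Y. \tag{7}$$

In Case A, (7) says that every row of $K'_k$ equals $p$. Then $K'_k(1,\cdot)=K'_k(2,\cdot)$ is a nontrivial relation on $u'$ over $\mathbb R(T')$, contradicting (ii). So Case B holds.

**Step 3: $\sigma$ is the identity.** Call a real array $c$ a *relation* if $\sum_ac_{sa}=0$ for each $s$ and $\sum_{s,a}c_{sa}T_{sa}=0$. Adding $c_{sa}/\rho(s)$ to each $\pi(a|s)$ preserves $Y$. By (7), for every allowed $\rho$,

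$$\sum_s\frac{\rho(s)}{\rho(\sigma(s))}\sum_ac_{\sigma(s),a}T'_{sa}=0. \tag{8}$$

The functions $1$ and $\rho(s)/\rho(\sigma(s))$, for $\sigma(s)\ne s$, are distinct monomials of degree zero. They are therefore linearly independent.

Suppose $\sigma(s)=t\ne s$. By (G2) with $s_0=t$, there is a relation with $c_{t,\cdot}=(-1,1,0,\dots,0)$. Then (8) gives $T'_{s2}=T'_{s1}$, a contradiction. So $\sigma$ is the identity, and $\pi'_k=\pi_k$.

**Step 4: the dynamics agree.** Now (8) says that every relation is also satisfied by $T'$. By (R3), there is a linear map $\Phi$ on zero-sum vectors, defined over $\mathbb R(T')$, with $\Delta_{sa}\Phi=\Delta'_{sa}$ for all $s,a$. On $Y$ we have

$$\sum_{s,a}\rho(s)\pi(a|s)\Delta_{sa}=\sum_s\rho(s)(p-T_{s1}).$$

By (7), the same equation holds with $T'$ in place of $T$. Apply $\Phi$ to the first equation and compare it with the second. Since $\rho$ is arbitrary,

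$$(p-T_{s1})\Phi=p-T'_{s1}\qquad\text{for all }s.$$

This is an affine equation for $p$ over $\mathbb R(T')$. By (iii), it holds for every vector with sum 1 in place of $p$. Therefore $\Phi$ is the identity and $T'_{s1}=T_{s1}$, which gives $T'=T$. ∎

To finish, note that $H\ge15S^6A^3$ gives $5S^6A^3$ disjoint triples of consecutive indices. By Lemma 5, one triple consists of good indices. Lemma 6 gives $T'=T$ and equal policies at these indices. The renaming is the same for all three, because the rows of $T$ at each state are distinct. By Lemma 2, $m'$ is equivalent to $m$, contradicting the standing assumption. ∎

### C.2 Proof of Theorem 2

Now $K'_k=K_k$ for all $k\le H$. Let $T_s$ be the $A\times S$ matrix with rows $T_{sa}$. Let $W_s$ be the $A\times A$ matrix with rows $\pi_1(\cdot|s),\dots,\pi_A(\cdot|s)$. By Lemma 1, $W_s$ is invertible over $\mathfrak M$. By (R1), $W_sT_s=W'_sT'_s$ has rank $A$. Thus $T'_s$ has rank $A$, the matrix $M_s=W_s^{-1}W'_s$ is invertible with row sums 1, and

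$$T_s=M_sT'_s,\qquad \pi'_k(\cdot|s)=\pi_k(\cdot|s)M_s\quad(k\le H). \tag{9}$$

Call $s$ *bad* if $M_s$ is not a permutation matrix. Some column of $M_s$ then has at least two nonzero entries. Let $b$ be the number of bad states. If $b=0$, Lemma 2 contradicts the standing assumption. So suppose $b\ge1$. The tuple $M=(M_s)_s$ has transcendence degree at most $\tau=bA(A-1)$.

Perform joint steps starting from $(\mathbb R(\beta,M,r',\gamma'),\mathbb R)$. Split each exponential move into *blocks* $(k,s)$, where block $(k,s)$ adds $x_k(s,\cdot)$ and $x'_k(s,\cdot)$. Before a block, let $E$ be the field generated over $\mathbb R$ by $M$ and the $u$-variables of all earlier blocks. By (9), $e^z$ is algebraic over $E$ for every $z$ in the current space $\Lambda$.

**Claim.** If $s$ is bad and $u_k(s,\cdot)$ is algebraically independent over $E$, then block $(k,s)$ is not tight.

To prove this, put $f_i=\sum_au_k(s,a)M_s(a,i)$. By (9), $u'_k(s,i)=f_i/f_1$. So the block raises the transcendence degree by at most $A-1$. The $f_i$ are pairwise nonproportional polynomials of degree at most one over $E$, and one of them, say $f_i$, is not a monomial. For any $j\ne i$, unique factorization shows that $x_k(s,2),\dots,x_k(s,A)$ and $\log(f_i/f_j)$ are independent modulo $\Lambda$. So the dimension rises by at least $A$, which proves the claim.

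Suppose a block's variables are algebraically independent over the earlier $u$-variables but not over $E$. Adding them then lowers the transcendence degree of $M$ over the $u$-variables added so far. This can happen at most $\tau$ times.

*Part (a).* Fix a bad state and put its block first in every step. By Lemma 1 and the claim, at least $H-\tau$ of its blocks are not tight. The initial defect is at most $1+\tau+S$. Hence

$$H\le2\tau+S\le 2SA(A-1)+S<2SA^2,$$

a contradiction.

*Part (b).* Now all the $u$-variables are algebraically independent. So at least $Hb-\tau$ blocks are not tight.

At a state that is not bad, equality of the policies at $k=1$ gives $\Delta_{s2}(\gamma'r'-\gamma\beta r^\circ)=0$. By (G2), with $s_0$ a bad state, these are $S-b$ independent linear equations. So $\gamma'r'$ has transcendence degree at most $b-1$ over $\mathbb R(\beta)$. Also $\gamma'\ne0$, because $W'_s$ is invertible. The initial defect is therefore at most $1+\tau+b$. Hence $Hb\le2\tau+b$, that is,

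$$H\le2A(A-1)+1<2A^2,$$

a contradiction. ∎

### C.3 Proof of Proposition 3

*Part (a).* Take any regular $T^0$ and put $w_{sa}=\eta T^0_{sa}$, where $0<\eta<\min_{s,t}K(s,t)$. For $V\in\mathbb R^S$, let $\pi_V(a|s)\propto e^{\gamma w_{sa}V}$, and let $h_V(s)$ be the entropy of $\pi_V(\cdot|s)$. The continuous map

$$V\mapsto r'+\gamma KV+h_V$$

sends the cube $\|V\|_\infty\le(\|r'\|_\infty+\log A)/(1-\gamma)$ to itself. By Brouwer's theorem it has a fixed point $V$. Define

$$T'_{sa}=K(s,\cdot)+w_{sa}-\sum_i\pi_V(i|s)w_{si}.$$

These are probability vectors. Their differences at each state are $\eta$ times those of $T^0$, so $T'$ is regular. Moreover $\pi_V(a|s)\propto e^{\gamma T'_{sa}V}$, and

$$r'(s)+\log\sum_ae^{\gamma T'_{sa}V}=r'(s)+\gamma(KV)(s)+h_V(s)=V(s).$$

So $\pi_V$ is the stationary soft-optimal policy for $r'$ under $T'$. Its state kernel is $K$ by construction.

*Part (b).* The pair $(T,r)$ ranges over a connected manifold of dimension $(SA+1)(S-1)$. The occupancies lie in an affine space of dimension $H(S-1)$, and the kernels in one of dimension $HS(S-1)$. Under the stated bounds, the data have smaller dimension than the parameters.

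The data map is analytic, so it has constant maximal rank on an open set of full measure. By the constant rank theorem, its fibers there have positive dimension. Equivalence classes are finite, so these models are not identified. ∎

## D Further Details of Section 4

### Proof of Theorem 4

By Theorem 1 or Theorem 2(b) and Fubini's theorem, almost every $m$ in the interior of $\Theta$ is identified by $\Psi(m)$. For trajectory data, this uses $\rho_k>0$ to recover $K_k$ from $\Psi(m)$.

The map $\Psi$ is analytic on the connected interior of $\Theta$, so its Jacobian attains its maximal rank almost everywhere. This rank equals $\dim\Theta$. Otherwise the constant rank theorem would give an open set of unidentified models.

Fix an identified interior point $m$ at which the Jacobian is injective. Its fiber in $\Theta$ consists of its finitely many renamings. They all have reward $r$, and by symmetry the Jacobian is injective at each of them. It follows that, for some finite $\kappa_0$,

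$$\|r'-r\|_\infty\le\kappa_0\|\Psi(m')-\Psi(m)\|_\infty\qquad\text{for all }m'\in\Theta. \tag{10}$$

Indeed, near the fiber, (10) follows from injectivity of the Jacobian. Outside a neighborhood of the fiber, the norm on the right is bounded below by compactness, while the left side is at most $2R$.

The vector $\Psi$ has at most $HS^2$ coordinates. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\|\widehat\Psi-\Psi(m)\|_\infty\le\varepsilon:=\sqrt{\frac{\log(2HS^2/\delta)}{2N}}.$$

On this event, the model $\widehat m$ chosen by Algorithm 1 satisfies $\|\Psi(\widehat m)-\Psi(m)\|_\infty\le2\varepsilon$. By (10), $\|\widehat r-r\|_\infty\le2\kappa_0\varepsilon$.

In any $M^L$, replacing $r$ by $\widehat r$ changes the return of every policy by at most $2\kappa_0\varepsilon/(1-\gamma_L)$. A policy that is optimal for $\widehat r$ therefore loses at most $4\kappa_0\varepsilon/(1-\gamma_L)$ under $r$. Taking $\kappa=2\sqrt2\,\kappa_0$ completes the proof. ∎
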